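# Marginal Release Under Local Differential Privacy by Counting Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-order marginals are among the statistics most often wanted from sensitive data. Cormode, Kulkarni and Srivastava showed that one noisy Hadamard coefficient from each of $N$ users suffices to release any $k$-way marginal of $d$ binary attributes under $\epsilon$-local differential privacy, with $\ell_1$ error $\tilde O\big((2d)^{k/2}/(\epsilon\sqrt N)\big)$. We give a short, elementary proof of this theorem for the same protocol. Each reconstructed cell is a rescaled tally of independent votes, so its error is controlled by the expected number of users who do not abstain. For a fixed marginal, the resulting bound has no logarithmic factors and holds for every $N$. A standard exponential moment estimate extends it to all marginals at once.

## 1. Introduction

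An organization that wants to know how its users' attributes are related need not see anyone's record. Under *local differential privacy* (LDP), users randomize their own data, and an aggregator recovers population statistics from the noisy reports. Marginal tables, which give the joint distribution of a few attributes, are a natural target.

Cormode, Kulkarni and Srivastava [8] compared six protocols for this task. Their main result [8, Theorem 4] is the accuracy guarantee for the best of them, InpHT, in which each user reports the noisy parity of a random set of at most $k$ attributes. Their analysis has two stages: it bounds the error of every Hadamard coefficient, and then follows these errors through the inverse transform. A small example shows why one stage is enough.

**Motivating example: a commuter survey.** Commuters are asked whether they use a bike, a bus and a car, with answers coded as $\pm1$. For $k=2$, each commuter picks one of the six sets of one or two questions, and reports a noisy copy $b$ of the product of those answers. To estimate how many use a bike but not a bus, we read each report as a vote:

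| Set picked | {Bike} | {Bus} | {Bike, Bus} | Any set containing Car |
|---|---|---|---|---|
| Vote | $b$ | $-b$ | $-b$ | $0$ (abstain) |

Before noise is added, the three possible non-zero votes sum to $3$ for a commuter in the target cell, and to $-1$ for anyone else. So the expected tally determines the size of the cell. The votes are independent, so the variance of the tally is at most the expected turnout. ∎

**Our Contributions.** We turn this example into a complete proof. After discussing earlier analyses (Section 2) and defining the protocol (Section 3), we write the error of a marginal exactly as an average deviation of tallies (Section 4). The theorem of [8] follows, whether it is read for one marginal or for all marginals simultaneously. The proof does not bound the error of any Hadamard coefficient, and it quotes no concentration theorem. Section 5 covers a second normalization of the estimator, and categorical data. The ingredients are all standard; our contribution is the shorter route through them.

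## 2. Related Work

### 2.1 Local Differential Privacy (LDP)

The local model [11] has its roots in Warner's randomized response [13]. Its best studied problem is histogram estimation, which is the case $k=d$ of marginal release. Two styles of analysis are relevant here.

**Coefficient by coefficient.** Acharya and Sun [1, Theorem 1 and Corollary 1] assign a fixed group of users with i.i.d. data to each Hadamard coefficient. They bound the variance of each coefficient, invert the transform, and pass from $\ell_2$ to $\ell_1$ by Cauchy–Schwarz. A similar variance calculation for sampled coefficients appears in [9, Section 3.2]. Chen, Kairouz and Özgür [7] extend Hadamard sampling to general privacy and communication budgets.

**User by user.** It is also standard to view a frequency estimate as a sum of independent contributions from users. Bassily and Smith [5] do so, as do Acharya and Sun [1, Theorem 3] for the Hadamard Response protocol of [2]. Afzali, Ashtiani and Sabato [3] make a related calculation for prefix queries. We borrow this viewpoint, and these arguments are the closest to ours. For marginals with $k\ll d$, most contributions to a given cell are zero, and the bound depends on using this fact.

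### 2.2 Publishing Marginals Privately

**The centralized model.** Barak et al. [4] introduced the release of marginals through low-degree Fourier coefficients. Lebeda, Nikolov and Tang [12] optimize this approach for Gaussian noise. The product expansion in (4) below is the usual reason that such coefficients suffice, and it appears explicitly in [12, Section 1.3]. In both works, different coefficients receive independent noise.

**The local model.** The proof in [8] applies Bernstein's inequality to each coefficient, takes a union bound, invokes the reconstruction lemma of [4], and applies Hoeffding's inequality to a sum of coefficient errors. The last step needs further justification. The errors are dependent, because a user who reports one coefficient reports no other. Later work includes the CALM protocol of Zhang et al. [14], who compare it with InpHT through variance estimates, and the factorization mechanisms of Edmonds, Nikolov and Ullman [10], which use a different randomizer.

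In summary, the shortest proof for InpHT that we can assemble from the coefficient-based analyses still has two stages. It bounds the coefficient errors, and then transfers the bounds to the table by Fourier inversion, Parseval's identity and Cauchy–Schwarz. We bound the cells directly, so nothing needs to be transferred.

## 3. Model and Preliminaries

User $i\in\{1,\dots,N\}$ holds a record $x_i\in\{-1,1\}^d$. The records are arbitrary and fixed, and all probabilities refer to the coins of the protocol. For $\alpha\subseteq[d]$, write $x^\alpha=\prod_{j\in\alpha}x[j]$, with $x^\emptyset=1$. Fix $1\le k\le d$, and let
$$H=\{\alpha\subseteq[d]:1\le|\alpha|\le k\},\qquad T=|H|.$$
Every member of $H$ is the set of entries of some $k$-tuple, so $T\le d^k$.

### 3.1 Local Differential Privacy

**Definition 1 ($\epsilon$-LDP).** A randomizer $F$ is $\epsilon$-LDP if $\Pr[F(x)=y]\le e^\epsilon\Pr[F(x')=y]$ for all records $x,x'$ and all outputs $y$.

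**Randomized response.** To release a sign, a user keeps it with probability $e^\epsilon/(1+e^\epsilon)$ and negates it otherwise. In expectation, this multiplies the sign by
$$\rho=\frac{e^\epsilon-1}{e^\epsilon+1},\qquad\text{where}\qquad \frac1\rho=1+\frac{2}{e^\epsilon-1}\le\frac{2+\epsilon}{\epsilon}.$$

### 3.2 Marginal Tables

**Definition 2 (Marginal).** For $\beta\in H$, the marginal $C^\beta$ has one cell for each $\gamma\in\{-1,1\}^\beta$, with value
$$C^\beta[\gamma]=\frac1N\sum_{i=1}^N\mathbf 1\big[x_i|_\beta=\gamma\big].$$

We measure error in the $\ell_1$ norm, which is twice the total variation distance.

**Definition 3 (InpHT [8]).** Independently of the others, user $i$ draws $A_i$ uniformly from $H$, applies randomized response to $x_i^{A_i}$ to obtain $B_i$, and sends $(A_i,B_i)$. The aggregator computes
$$\hat\theta_\alpha=\frac{T}{\rho N}\sum_{i:A_i=\alpha}B_i,\qquad
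\hat C^\beta[\gamma]=2^{-|\beta|}\Big(1+\sum_{\emptyset\ne\alpha\subseteq\beta}\hat\theta_\alpha\,\gamma^\alpha\Big).\tag{1}$$

This is the estimator analyzed in the proof of [8, Theorem 4], with the coefficients scaled by $2^{d/2}$. We use (1) only as a definition. The pseudocode in [8] normalizes by observed counts instead, and Section 5 treats that version.

## 4. Private Marginal Release

### 4.1 Accuracy Guarantees

**Unbiased estimator for a cell.** Fix $\beta\in H$ and a cell $\gamma$. The *vote* of user $i$ is $V_i=B_i\gamma^{A_i}$ if $A_i\subseteq\beta$, and $V_i=0$ otherwise. The votes are independent, lie in $\{-1,0,1\}$, and have expected turnout
$$\sum_i\mathsf E V_i^2=\frac{(2^{|\beta|}-1)N}{T}\le\frac{2^kN}{T}.\tag{2}$$
In terms of the *tally* $S_\gamma=\sum_iV_i$, definition (1) reads
$$2^{|\beta|}\hat C^\beta[\gamma]=1+\frac{T}{\rho N}S_\gamma.\tag{3}$$
Since $A_i$ is uniform and $\mathsf E[B_i\mid A_i]=\rho\,x_i^{A_i}$,
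$$1+\frac T\rho\,\mathsf EV_i=\sum_{\alpha\subseteq\beta}x_i^\alpha\gamma^\alpha=\prod_{j\in\beta}\big(1+x_i[j]\gamma[j]\big)=2^{|\beta|}\,\mathbf 1\big[x_i|_\beta=\gamma\big].\tag{4}$$
Averaging (4) over $i$ and comparing with (3) gives $\mathsf E\hat C^\beta[\gamma]=C^\beta[\gamma]$. Hence
$$\|\hat C^\beta-C^\beta\|_1=\frac{T}{\rho N}\cdot\frac1{2^{|\beta|}}\sum_\gamma\big|S_\gamma-\mathsf ES_\gamma\big|.\tag{5}$$

**Deviation of tallies.** It remains to bound the average in (5).

**Lemma 1.** *Let each of $S_1,\dots,S_m$ be a sum of independent $[-1,1]$-valued variables whose second moments total at most $v$. Different sums may depend on one another arbitrarily. Then $Z=\frac1m\sum_r|S_r-\mathsf ES_r|$ satisfies $\mathsf EZ\le\sqrt v$, and for every $L>0$,*
$$\Pr\big[Z>2\sqrt{L(v+L)}\big]\le2e^{-L}.$$

The first bound holds because variances add, and it is all that is needed for a fixed marginal. The second is the textbook Chernoff–Bernstein calculation (see [6]) combined with convexity. The Appendix gives this and the remaining proofs in full.

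### 4.2 The Guarantee for InpHT

Substituting (2) and (5) into Lemma 1 gives the main theorem.

**Theorem 1.** *Let $\epsilon>0$ and $N\ge1$, and put*
$$v=\frac{2^kN}{T},\qquad \Delta=\frac1\rho\sqrt{\frac{2^kT}{N}}\ \le\ (2+\epsilon)\frac{(2d)^{k/2}}{\epsilon\sqrt N}.$$
*InpHT is $\epsilon$-LDP, and on every dataset the following hold.*

*(a) For each $\beta\in H$, $\ \mathsf E\|\hat C^\beta-C^\beta\|_1\le\Delta$.*

*(b) For each $\beta\in H$ and $L>0$, with probability at least $1-2e^{-L}$,*
$$\|\hat C^\beta-C^\beta\|_1\le2\Delta\sqrt{L+L^2/v}.$$
*With probability at least $1-2Te^{-L}$, this holds for all $\beta\in H$ simultaneously.*

**Comparison with the original statement.** Theorem 4 of [8] asserts error $\tilde O\big((2d)^{k/2}/(\epsilon\sqrt N)\big)$ with constant probability. Its proof states the finer form $\tilde O\big(\sqrt{2^kT}/(\epsilon\sqrt N)\big)$, hiding logarithms of $T/\delta$, where $\delta$ is the failure probability. That analysis assumes $N=\Omega(2^d)$ and treats $\epsilon$ as bounded. A bound on $\epsilon$ is needed for any rate proportional to $1/\epsilon$, since sampling error remains as $\epsilon\to\infty$. Theorem 1 gives both forms, under either reading of the quantifier.

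- *One marginal.* By (a) and Markov's inequality, the error is at most $3\Delta$ with probability at least $2/3$. There is no logarithm and no condition on $N$.
- *All marginals.* Take $L=\ln(2T/\delta)$ in (b). If $N=\Omega(2^d)$ then $v=\Omega(1)$, so with probability at least $1-\delta$ every marginal has error $O(\Delta L)$. Whenever $N\ge TL/2^k$, the bound is at most $\Delta\sqrt{8L}$.

*Remark.* Lemma 1 also replaces the auxiliary "master theorem" [8, Theorem 1]. Suppose each user's sign is sampled with probability $p_s$ and released by randomized response. Taking $m=1$ and $v=p_sN$ bounds the error of the estimated mean by $2\sqrt{L(p_sN+L)}/(\rho p_sN)$, except with probability $2e^{-L}$. The exact constants printed in [8] cannot be attained. For $p_s=1$ and a deviation of three standard errors, the printed bound tends to $2e^{-9}<0.0003$ as $N\to\infty$, while the central limit theorem gives a limit above $0.002$.

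## 5. Extensions

### 5.1 Normalizing by Observed Counts

Let $N_\alpha$ be the number of users who pick $\alpha$. Algorithm 2 of [8] divides by $N_\alpha$ rather than by its mean $N/T$, and so uses
$$\tilde\theta_\alpha=\frac1{\rho N_\alpha}\sum_{i:A_i=\alpha}B_i.$$
We set $\tilde\theta_\alpha=0$ if $N_\alpha=0$. Let $\tilde C^\beta$ be the table that (1) builds from these coefficients. The proof in [8] does not treat this random denominator. A direct comparison with $\hat C^\beta$, which is our only use of Parseval's identity, shows that the guarantee survives.

**Corollary 1.** *For each $\beta\in H$, $\ \mathsf E\|\tilde C^\beta-C^\beta\|_1\le2\Delta$. For every $L>0$, with probability at least $1-4Te^{-L}$, all $\beta\in H$ satisfy*
$$\|\tilde C^\beta-C^\beta\|_1\le4\Delta\sqrt{L+L^2T/N}.$$

Since $T<2^d$, this is again $\tilde O(\Delta)$ when $N=\Omega(2^d)$ and $L=\ln(4T/\delta)$. The pseudocode also lets users pick the empty set. Such users simply abstain, and both analyses go through with $T+1$ in place of $T$.

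### 5.2 Categorical Attributes

Suppose the attributes take $r_1\ge\dots\ge r_d\ge2$ values. Following [8], encode each attribute in binary. A record then has $d_2=\sum_{j\le d}\lceil\log_2r_j\rceil$ bits, and a $k$-way marginal involves at most $k_2=\sum_{j\le k}\lceil\log_2r_j\rceil$ of them. Theorem 1(a) bounds the expected error by $(2+\epsilon)(2d_2)^{k_2/2}/(\epsilon\sqrt N)$, which recovers [8, Corollary 1].

## 6. Concluding Remarks

In InpHT the users are independent, while the estimated coefficients are not. Summing over users therefore gives the shorter analysis. It also explains the rate: a marginal hears from about $2^kN/T$ users, its tallies fluctuate by at most about the square root of that number, and removing the bias multiplies this by $T/(\rho N)$.

## Appendix A. Deferred Proofs

**Proof of Lemma 1.** Let $S=\sum_iV_i$ be any one of the sums. By independence, $\mathsf E|S-\mathsf ES|\le\sqrt{\mathsf{Var}\,S}\le\sqrt v$. Averaging gives $\mathsf EZ\le\sqrt v$.

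For $|u|\le1$ we have $e^u\le1+u+u^2$. So for $0<\lambda\le1$,
$$\mathsf Ee^{\pm\lambda V_i}\le1\pm\lambda\,\mathsf EV_i+\lambda^2\,\mathsf EV_i^2\le\exp\big(\pm\lambda\,\mathsf EV_i+\lambda^2\,\mathsf EV_i^2\big).$$
Multiplying over $i$ gives $\mathsf Ee^{\pm\lambda(S-\mathsf ES)}\le e^{\lambda^2v}$. By convexity of the exponential, and since $e^{|u|}\le e^u+e^{-u}$,
$$\mathsf Ee^{\lambda Z}\le\frac1m\sum_r\mathsf Ee^{\lambda|S_r-\mathsf ES_r|}\le2e^{\lambda^2v}.$$
Markov's inequality yields $\Pr[Z>\lambda v+L/\lambda]\le2e^{-L}$. For $\lambda=\sqrt{L/(v+L)}$, both $\lambda v$ and $L/\lambda$ are at most $\sqrt{L(v+L)}$. ∎

**Proof of Theorem 1.** Whatever the record, each possible report has probability either $\frac{e^\epsilon}{T(1+e^\epsilon)}$ or $\frac{1}{T(1+e^\epsilon)}$. So the protocol is $\epsilon$-LDP.

By (2), Lemma 1 applies to the tallies $S_\gamma$ with $v=2^kN/T$. By (5), the error equals $\frac{T}{\rho N}Z=\Delta Z/\sqrt v$. The two bounds of the lemma are then (a) and the first claim of (b). A union bound over the $T$ choices of $\beta$ gives the second claim. ∎

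**Proof of Corollary 1.** Put $a_\alpha=\hat\theta_\alpha-\tilde\theta_\alpha$. We have $\hat\theta_\alpha=(TN_\alpha/N)\,\tilde\theta_\alpha$ and $|\tilde\theta_\alpha|\le1/\rho$, even when $N_\alpha=0$. Hence $|a_\alpha|\le\frac{T}{\rho N}|N_\alpha-N/T|$.

For distinct $\alpha,\alpha'\subseteq\beta$, the product $\gamma^\alpha\gamma^{\alpha'}$ averages to zero over $\gamma$. So by Cauchy–Schwarz, with $\alpha$ ranging over the non-empty subsets of $\beta$,
$$\|\hat C^\beta-\tilde C^\beta\|_1^2\le2^{-|\beta|}\sum_\gamma\Big(\sum_\alpha a_\alpha\gamma^\alpha\Big)^2=\sum_\alpha a_\alpha^2\le\Big(\frac{T}{\rho N}\Big)^2\sum_\alpha\Big(N_\alpha-\frac NT\Big)^2.\tag{6}$$
Each $N_\alpha$ is binomial, with mean $N/T$ and variance at most $N/T$. The right side of (6) therefore has expectation at most $\Delta^2$, and so $\mathsf E\|\hat C^\beta-\tilde C^\beta\|_1\le\Delta$. Theorem 1(a) and the triangle inequality give the first claim.

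For the second, apply Lemma 1 to each $N_\alpha$, with $m=1$ and with $N/T$ in place of $v$. Except with probability $2Te^{-L}$, all $\alpha\in H$ satisfy $(N_\alpha-N/T)^2\le4L(N/T+L)$. On this event, (6) is at most $4\Delta^2(L+L^2T/N)$ for every $\beta$. Take square roots and add the simultaneous bound of Theorem 1(b), in which $1/v\le T/N$. ∎

## References

[1] J. Acharya and Z. Sun. Communication complexity in locally private distribution estimation and heavy hitters. In *ICML*, 2019. arXiv:1905.11888.

[2] J. Acharya, Z. Sun, and H. Zhang. Hadamard Response: Estimating distributions privately, efficiently, and with little communication. In *AISTATS*, 2019. arXiv:1802.04705.

[3] M. Afzali, H. Ashtiani, and S. Sabato. Efficient agnostic learning of univariate densities under local differential privacy. arXiv:2610.21033, 2026.

[4] B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry, and K. Talwar. Privacy, accuracy, and consistency too: A holistic solution to contingency table release. In *PODS*, 2007.

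[5] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.

[6] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[7] W.-N. Chen, P. Kairouz, and A. Özgür. Breaking the communication-privacy-accuracy trilemma. In *NeurIPS*, 2020. arXiv:2007.11707.

[8] G. Cormode, T. Kulkarni, and D. Srivastava. Marginal release under local differential privacy. In *SIGMOD*, 2018. Numbering follows arXiv:1711.02952.

[9] G. Cormode, T. Kulkarni, and D. Srivastava. Answering range queries under local differential privacy. arXiv:1812.10942, 2018.

[10] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020. arXiv:1911.08339.

[11] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3), 2011.

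[12] C. J. Lebeda, A. Nikolov, and H. Tang. Weighted Fourier factorizations: Optimal Gaussian noise for differentially private marginal and product queries. arXiv:2512.21499, 2025.

[13] S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60(309):63–69, 1965.

[14] Z. Zhang, T. Wang, N. Li, S. He, and J. Chen. CALM: Consistent adaptive local marginal for marginal release under local differential privacy. In *CCS*, 2018.
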